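# Sharp bandwidth thresholds for kernel density principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel density principal component analysis obtains nonlinear components from ridges of a Gaussian kernel log-density. Its theory rests on a concavity and eigenvalue separation condition on the smallest superlevel set containing the sample. The condition is known to hold for sufficiently large bandwidths $h$. We study how large $h$ must be for $n\to\infty$ independent observations in a fixed dimension $d\ge2$. For every distribution observed with isotropic normal noise of variance $\sigma^2$, the condition requires $h^2\ge(d-o(1))\sigma^2\log\log n/\log n$, and the constant $d$ is optimal. For normal data with distinct leading principal variances, we find the sharp threshold for the condition and the sharp threshold beyond which the $r$-dimensional ridge is also connected in the superlevel set. The second threshold has an explicit constant depending on $d$ and $r$, and it is always the larger one. Between the two, the condition holds but the number of ridge components tends to infinity in probability.

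**Keywords** Principal component analysis · Kernel density · Ridge · Critical bandwidth · Log-concavity · Sample extremes

## 1 Introduction

*Ridges* of a density are nonlinear counterparts of principal component hyperplanes (Ozertem and Erdogmus 2011). In the *kernel density principal component analysis* (KDPCA) of Pulkkinen (2014), each observation is projected successively onto ridges of the logarithm of a Gaussian kernel estimate. The lengths of the projection curves are its scores.

Since every observation is to receive scores, the estimate must be well behaved on a superlevel set that contains the whole sample. Pulkkinen (2014, Assumption 3.1) requires this set to be connected, and the Hessian to be negative definite there with distinct leading eigenvalues. Connectedness of the ridges is then inferred from this assumption. His Theorem 3.2 verifies the assumption for all sufficiently large *bandwidths*, provided that the leading sample variances are distinct and positive. No value is given for the required bandwidth. The value matters, because the method reduces to linear PCA as the bandwidth grows. Moreover, the automatic selectors tried on the climate model data in that paper failed to give a unimodal estimate with connected ridges.

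The statistical theory of ridges does not answer this question. Genovese et al. (2014) and Chen et al. (2015) study ridge estimates on compact sets. Qiao and Yao (2026) show, in a small-noise model, that a density cutoff isolates the part of the empirical ridge near the generating manifold. These approaches avoid the extreme observations.

Critical bandwidths have been studied for unimodality (Silverman 1981; Mammen et al. 1992) and used for testing log-concavity (Hazelton 2011). In one dimension, the tails of a sample are known to generate spurious modes (Hall and York 2001). Geshkovski et al. (2024) determine the order of their expected number for normal data and polynomially small bandwidths. Related tail effects occur in spanning trees and random complexes (Penrose 1998; Adler et al. 2014). We know of no earlier sharp threshold for the assumption of KDPCA or for connectedness of the ridges.

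The contribution of this paper is to determine both thresholds. First, we prove a lower bound for every signal distribution with additive isotropic normal noise of variance $\sigma^2$. With probability tending to one, the assumption fails simultaneously for all

$$h^2\le(d-\varepsilon)\,\sigma^2\,\frac{\log\log n}{\log n}.$$

Thus no data-driven rule can satisfy it with a polynomially decreasing bandwidth.

Second, we treat normal data whose $r+1$ largest principal variances $\lambda_1>\dots>\lambda_{r+1}$ are distinct. In units of $\lambda_1\log\log n/\log n$, the threshold for $h^2$ is exactly $d$. This shows that the lower bound cannot be improved. If the $r$-dimensional ridge must also be connected in the superlevel set, the threshold is an explicit constant $c_*(d,r)>d$. In the plane, the two constants are $2$ and $10/3$. In particular, the assumption does not imply connectedness of the ridges: the implication fails for typical normal samples on a whole interval of bandwidths.

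Section 2 recalls the definitions. The lower bound is proved and the exact thresholds are stated in Sect. 3, and Sect. 4 discusses their scope. The longer proof for normal data is given in the Appendix.

## 2 Kernel density ridges

Let $d\ge2$ and $1\le r<d$ be fixed. For a sample $Y_1,\dots,Y_n\in\mathbb R^d$ and $h>0$, put

$$K_h(x,y)=\exp\Big(-\frac{|x-y|^2}{2h^2}\Big),\qquad S_h(x)=\sum_{i=1}^nK_h(x,Y_i),\qquad f_h=\log S_h .$$

Up to an additive constant, $f_h$ is the logarithm of the Gaussian kernel density estimate. This is the function used by the KDPCA algorithm. The smallest superlevel set containing the sample is the compact set

$$U_h=\{x: S_h(x)\ge\min_iS_h(Y_i)\}.$$

Note that $S_h\ge1$ on $U_h$. Let $\mu_1(x)\ge\dots\ge\mu_d(x)$ be the eigenvalues of $\nabla^2f_h(x)$.

**Definition 2.1** The *ridge* $\mathcal R_h^r$ is the set of points $x$ at which $\mu_1>\dots>\mu_{r+1}$, $\mu_{r+1}<0$, and $\nabla f_h(x)$ is orthogonal to the eigenvectors belonging to $\mu_{r+1},\dots,\mu_d$.

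The following is Assumption 3.1 of Pulkkinen (2014), in the form verified by his Theorem 3.2.

**Assumption 2.1** The set $U_h$ is connected, and $0>\mu_1(x)>\dots>\mu_{r+1}(x)$ for all $x\in U_h$.

From now on the $Y_i$ are independent copies of a vector $Y$ with density $p$. We write

$$L=\log n,\qquad \ell=\log L,\qquad m_h=\mathbb E S_h .$$

An event holds *with high probability* (w.h.p.) if its probability tends to one. The letter $C$ denotes positive constants that depend only on fixed parameters. Factors $L^{o(1)}$ are uniform over the points and bandwidths under consideration. The closed ball with center $x$ and radius $R$ is $B(x,R)$.

## 3 Bandwidth thresholds

### 3.1 A lower bound for the general model

In the statistical model of KDPCA, a point of a manifold is observed with normal noise. The first result allows an arbitrary distribution for this point.

**Theorem 3.1** *Let $Y$ be the sum of a random vector $Z$ and an independent $\mathcal N_d(0,\sigma^2I)$ vector, where $\sigma>0$. Let $0<\varepsilon<1$. With probability tending to one, uniformly over the distribution of $Z$, the following holds for every $h$ with*

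$$0<h^2\le(d-\varepsilon)\sigma^2\ell/L .$$

*Either $U_h$ is disconnected, or $\Delta f_h>0$ at some point of $U_h$. In particular, Assumption 2.1 fails.*

We deduce this from a criterion that will also be used for normal data.

**Proposition 3.1** *Let the density $p$ and a set $A\subset\mathbb R^d$ depend on $n$. Suppose that*

1. *$n\mathbb P(Y\in A)\to\infty$;*
2. *for each fixed $c\in(0,d]$ and $h^2=c\ell/L$, we have $m_h\le L^{c+1-d+o(1)}$ within distance $3\sqrt{d\ell/L}$ of $A$;*
3. *$\Delta\log m_h\ge-C$ everywhere, for all $h>0$.*

*Then for $0<\varepsilon<1$, w.h.p. the alternative in Theorem 3.1 holds for all $h^2\le(d-\varepsilon)\ell/L$.*

*Proof* It suffices to show that, given $Y_i=y\in A$, the conclusion fails with probability $o(1)$, uniformly in $y$. Indeed, let $N_A$ be the number of observations in $A$. It then follows that $\mathbb E[N_A;\text{failure}]=o(\mathbb EN_A)$, while $N_A\ge\mathbb EN_A/2$ w.h.p. by condition 1.

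Fix such a point $y$. Let $S_h'$ be the kernel sum over the other observations, and let $m_h'=(1-1/n)m_h$ be its mean. We use the following implication:

$$S_h'\le\tfrac12\text{ on }B(y,2h)\quad\Longrightarrow\quad U_h\text{ is disconnected}.\tag{1}$$

To see it, note that $S_h\le e^{-2}+1/2<1$ on the boundary sphere, and that all other observations lie outside the ball. Put $h_0^2=\ell/(2L)$ and $h_1^2=(d-\varepsilon)\ell/L$.

First let $h\le h_0$. If $x\in B(y,2h)$ and $t=|y-y'|/h$, then

$$K_h(x,y')\le e^{-(t-2)_+^2/2}\le e^4e^{-t^2/3}\le e^4K_{\sqrt{3/2}\,h_0}(y,y').$$

By condition 2, the sum of the last expression over the other observations has mean at most $L^{7/4-d+o(1)}\to0$. Hence w.h.p. (1) applies to all $h\le h_0$.

For $h_0\le h\le h_1$, consider $(S_h'-m_h')(y+hz)$ as a function of $(z,h/h_1)$, where $|z|\le3$. This domain does not depend on $n$. Each fixed derivative of the summand $K_h(y+hz,y')$ is bounded in absolute value by

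$$C\exp\Big(-\frac{|y-y'|^2}{2(d-\varepsilon/2)\ell/L}\Big).$$

By condition 2 with $c=d/2-\varepsilon/4$, each derivative of the sum has variance at most $L^{1-d/2-\varepsilon/4+o(1)}\to0$. The Sobolev inequality shows that w.h.p., simultaneously for these $h$,

$$S_h(y+hz)=M(z)+\phi(z),\qquad M(z)=m_h'(y+hz),\qquad \|\phi-e^{-|z|^2/2}\|_{C^2(B(0,3))}=o(1).$$

Write $M(z)=\int e^{-|z-w|^2/2}\nu(dw)$, where $\nu$ is $n-1$ times the law of $(Y-y)/h$. With $\Lambda=\ell^{1/4}$ we have

$$\nu(B(0,\Lambda))\le e^{d\Lambda^2}m_{h_0}(y)\le L^{3/2-d+o(1)}\to0.\tag{2}$$

Suppose first that $M\le2$ on $B(0,3)$. For $|z|\le2$ and $|w|>\Lambda$, the average of $e^{-|z+\theta-w|^2/2}$ over unit vectors $\theta$ is at least $C^{-1}\Lambda^2e^{-|z-w|^2/2}$. Together with (2), this gives $M=o(1)$ on $B(0,2)$, and (1) applies.

Otherwise, let $z$ maximize $S=M+\phi$ over $B(0,3)$. Then $y+hz\in U_h$, because $S(z)\ge S(0)$. Also $M(z)\ge1/2$. By (2),

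$$J:=\frac1{M(z)}\int|z-w|^2e^{-|z-w|^2/2}\nu(dw)\ge(1-o(1))(\Lambda-3)^2\to\infty .$$

At $z$ we have $\Delta M=(J-d)M$ and $|\nabla M|\le\sqrt J M$. Condition 3 gives $M\Delta M-|\nabla M|^2\ge-Ch^2M^2$. Since $m_h$ increases with $h$, condition 2 gives $h^2M\le L^{-\varepsilon+o(1)}$. Finally, $\phi\ge e^{-9/2}/2$. Therefore

$$S\Delta S-|\nabla S|^2\ge M\big(\phi\,(J-d)-C\sqrt J-C\big)>0,$$

which means that $\Delta f_h(y+hz)>0$. □

*Proof (Theorem 3.1)* Take $\sigma=1$, and allow the law of $Z$ to depend on $n$. The function $m_h$ is a multiple of a normal mixture with covariance $(1+h^2)I$. Hence $\nabla^2\log m_h\succeq-I$, and condition 3 holds.

Define $\psi\ge0$ by $e^{-\psi(x)^2/2}=\mathbb Ee^{-|x-Z|^2/2}$. Jensen's inequality gives

$$|\nabla\log p(x)|^2\le\mathbb E\big[|Z-x|^2\mid Y=x\big]\le2\log\mathbb E\big[e^{|Z-x|^2/2}\mid Y=x\big]=\psi(x)^2 .$$

This bound is familiar from empirical Bayes theory (Jiang and Zhang 2009). It shows that $\psi$ is 1-Lipschitz. Let

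$$R^2/2=L+(d/2-1)\ell-\sqrt\ell,\qquad A=\{\psi\ge R\},\qquad V=\{\psi<R\}.$$

Another application of Jensen's inequality gives

$$m_h(x)\le nh^d\exp\Big(-\frac{\psi(x)^2}{2(1+h^2)}\Big).$$

Within distance $3\sqrt{d\ell/L}$ of $A$ we have $\psi^2\ge R^2-O(\sqrt\ell)$, so condition 2 follows.

For condition 1, suppose first that $V$ has at least the volume of $B(0,R/2)$. By the Brunn–Minkowski inequality, $(V+B(0,1/R))\setminus V$ has volume at least $R^{d-2}/C$. On this set $R\le\psi\le R+1/R$. Hence

$$n\mathbb P(Y\in A)\ge nR^{d-2}e^{-R^2/2}/C\ge e^{\sqrt\ell}/C.$$

If $V$ has smaller volume, the Lipschitz property forces $\psi>R/2$ everywhere. Then $\mathbb P(Y\in V)\le CR^de^{-R^2/8}\to0$. Condition 1 holds in both cases. □

*Remark 3.1* The argument for $h\le h_0$ also covers bandwidth matrices $H$. It suffices to replace the ball by an ellipsoid and to take $t=|H^{-1/2}(y-y')|$. Thus w.h.p. the superlevel set is disconnected for every positive definite $H$ with $\|H\|\le\sigma^2\ell/(2L)$.

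### 3.2 Exact thresholds for normal data

For a normal distribution, the Hessian of the log-density is constant and its ridges are the PCA hyperplanes. Any irregularity of the estimate is therefore due to sampling.

**Assumption 3.1** The vector $Y$ is normal. Its covariance $\Sigma$ is fixed, with eigenvalues $\lambda_1>\dots>\lambda_{r+1}\ge\dots\ge\lambda_d>0$.

Let $k=d-r$ be the codimension of the ridge. Define

$$c_{\rm G}=\frac{2(d+3)}3,\qquad 
c_{\rm P}=\begin{cases}\dfrac{d+1+\sqrt{(d+1)^2-k^2}}2,&k^2\le2d+1,\\[2mm]\dfrac{dk^2}{k^2-1},&k^2\ge2d+1,\end{cases}$$

and $c_*=c_*(d,r)=\max(c_{\rm G},c_{\rm P})$. We always have $d<c_{\rm P}<d+1$ (Lemma A.5).

**Theorem 3.2** *Let Assumption 3.1 hold and let $0<\varepsilon<1$. There is $\delta>0$ such that w.h.p. the following statements hold simultaneously for all $h>0$, where $h^2=c\lambda_1\ell/L$.*

*(a) Assumption 2.1 fails if $c\le d-\varepsilon$ and holds if $c\ge d+\varepsilon$.*

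*(b) If $c\ge c_*+\varepsilon$, then $\mathcal R_h^r\cap U_h$ is diffeomorphic to a closed $r$-dimensional ball.*

*(c) If $d-\frac1{10}\le c\le c_*-\varepsilon$, then $\mathcal R_h^r\cap U_h$ has at least $(\log n)^\delta$ connected components.*

A normal distribution belongs to the model of Theorem 3.1 with $\sigma^2=\lambda_d$, and $\lambda_1/\lambda_d$ can be arbitrarily close to one. Hence part (a) shows that the constant $d$ in Theorem 3.1 is optimal. Combining the three parts with $\varepsilon<1/10$ gives the following.

**Corollary 3.1** *Let Assumption 3.1 hold. Call $h$ admissible if Assumption 2.1 holds and $\mathcal R_h^r\cap U_h$ is connected. Let $h_n$ be either the infimum of the admissible bandwidths or the supremum of the inadmissible ones. Then*

$$\frac{h_n^2\log n}{\lambda_1\log\log n}\longrightarrow c_*(d,r)\quad\text{in probability}.$$

**Table 1** Threshold constants for $h^2$, in units of $\lambda_1\log\log n/\log n$

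| $d$ | Assumption 2.1 | $c_*(d,1)$ | $c_*(d,2)$ | $c_*(d,3)$ |
|---|---|---|---|---|
| 2 | 2 | 3.333 | | |
| 3 | 3 | 4 | 4 | |
| 4 | 4 | 4.667 | 4.791 | 4.949 |
| 5 | 5 | 5.333 | 5.598 | 5.828 |
| 10 | 10 | 10.125 | 10.159 | 10.208 |

### 3.3 Interpretation of the constants

This subsection is an informal guide to the proof. Powers of $\ell$ are ignored.

A relative error $\eta$ in $S_h$, varying on the scale $h\approx L^{-1/2}$, changes the Hessian of $f_h$ by about $L\eta$. Assumption 2.1 therefore needs $\eta\ll L^{-1}$. An extreme observation near the first principal axis has relative weight $L^{d-1-c}$, which gives the constant $d$.

The same error rotates the eigenvectors by $L\eta$. The gradient at the edge of the sample has length about $\sqrt L$, so the ridge moves by $L^{3/2}\eta$. It breaks apart when this displacement exceeds $h$, that is, when $\eta\gg L^{-2}$.

Errors of this size have two sources. Many small kernel contributions produce a nearly Gaussian fluctuation of size $L^{-(3c+2-2d)/4}$, which gives $c_{\rm G}$. A single large contribution creates a separate piece of ridge if it occurs close enough to the PCA hyperplane. Such contributions are rare and approximately Poisson distributed, and counting them gives $c_{\rm P}$.

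## 4 Conclusions and discussion

Under additive normal noise, the large-bandwidth guarantee for KDPCA cannot be extended below the order $\sqrt{\log\log n/\log n}$. For normal data satisfying Assumption 3.1, this order is attained. Connected ridges require a larger constant than concavity and eigenvalue separation do. A guarantee of connectedness therefore needs an additional hypothesis, such as the control of third derivatives used in the stability theory of Genovese et al. (2014).

The results are asymptotic in fixed dimension, and the error terms decay slowly. Table 1 is not a bandwidth rule for moderate samples. The behaviour at the critical constants remains open. We also make no claim about how often a projection algorithm reaches a spurious component. The obstructions constructed here lie in the tails, which supports the use of a density cutoff when scores are not needed for every observation.

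## Appendix: Proof of Theorem 3.2

### A.1 Uniform estimates

Without loss of generality, $\mathbb EY=0$, $\Sigma=\operatorname{diag}(\lambda_j)$ and $\lambda_1=1$. Write $x=(x_\parallel,x_\perp)\in\mathbb R^r\times\mathbb R^k$, and put

$$\tau^2=\frac{h^2}{1+h^2},\quad\rho=\frac{h^2}\tau,\quad a_j=\frac{1+h^2}{\lambda_j+h^2},\quad D=\operatorname{diag}(a_j),\quad q(x)=\tfrac12x^TDx .$$

Then $1\le a_j\le1/\lambda_d$, and

$$m_h(x)=n\tau^d(\det D)^{1/2}e^{-(1-\tau^2)q(x)}.\tag{3}$$

With $q_0(x)=\frac12x^T\Sigma^{-1}x$, we have $0\le q_0(x)-q(x)\le Ch^2\sum_{j\ge2}x_j^2$. Define

$$T=L+(d/2-1)\ell+2\sqrt\ell,\qquad E=E_h=\{q\le T\}\subset B(0,2\sqrt L),$$

$$A=\Big\{y:\ T-3\sqrt\ell\le q_0(y)\le T,\ \sum_{j\ge2}y_j^2\le L/\ell^2\Big\}.$$

The chi-square tail and the uniform direction of $\Sigma^{-1/2}Y$ give

$$n\mathbb P(q_0(Y)>T-\sqrt\ell)\le Ce^{-\sqrt\ell},\qquad n\mathbb P(Y\in A)\ge e^{\sqrt\ell}\ell^{1-d}/C.$$

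Hence w.h.p.

$$\max_iq_0(Y_i)\le T-\sqrt\ell,\quad\text{and some }Y_i\text{ lies in }A.\tag{4}$$

By (3), the set $A$ satisfies the hypotheses of Proposition 3.1. This proves the negative half of part (a).

In the rest of the appendix, $h^2\ge(d-\frac1{10})\ell/L$. To include arbitrarily large bandwidths, we cap $c$ and set

$$c=\min(h^2L/\ell,\ d+7),\qquad\gamma=\frac{3c+2-2d}4 .$$

The cap does not affect the inequalities in the theorem. Note that $\gamma>2$ if and only if $c>c_{\rm G}$, and that $\rho\ge h\ge\tau\ge L^{-1/2}$.

Define the relative weights, the relative error and a pointwise norm by

$$W(x,y)=\frac{K_h(x,y)}{m_h(x)},\qquad F=\sum_iW(\cdot,Y_i)-1,\qquad|F|_x=\max_{|\alpha|\le3}\rho^{|\alpha|}|\partial^\alpha F(x)|.$$

Thus

$$(1+h^2)f_h=\text{const}-q+(1+h^2)\log(1+F).\tag{5}$$

Let $\Gamma=\Sigma(\Sigma+h^2I)^{-1}$ and $\xi=(y-\Gamma x)/\tau$. Under the probability density $nW(x,y)p(y)$, the vector $\xi$ is centered normal with covariance $(1+h^2)\Gamma\preceq I$. Differentiation in $x$ gives $\rho\nabla W=W\xi$ and $\rho\nabla\xi=-(1+h^2)\Gamma$. Consequently

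$$\rho^{|\alpha|}\partial^\alpha W=WH_\alpha(\xi),\qquad\rho^2\partial_i\partial_jW=W\xi_i\xi_j\quad(i\ne j),\tag{6}$$

where $H_\alpha$ is a polynomial of degree $|\alpha|$ with bounded coefficients.

**Lemma A.1** *If $q(x)\le T+\sqrt\ell$, then $m_h(x)\ge L^{c+1-d-o(1)}$. Moreover, uniformly for bounded $s\ge1$,*

$$n\mathbb EW(x,Y)^s\le L^{(s-1)(d-1-c-c/s)+o(1)}e^{-(s-1)(T-q(x))/2}.$$

*In particular, on $E$ we have $m_h\ge1$ and $n\mathbb EW^2\le L^{-2\gamma+o(1)}$.*

*Proof* Since $K_h^s=K_{h/\sqrt s}$, Eq. (3) gives

$$n\mathbb EW^s=m_h(x)^{1-s}\prod_j\Big(\frac{\lambda_j+h^2}{s\lambda_j+h^2}\Big)^{1/2}\exp\Big(-\sum_j\frac{(1-1/s)h^2x_j^2}{2(\lambda_j+h^2)(\lambda_j+h^2/s)}\Big).\tag{7}$$

As $h^2/(\lambda_j+h^2/s)\ge\tau^2$, this is at most

$$(n\tau^d)^{1-s}\exp\big((s-1)(1-\tau^2/s)(1-\tau^2)q(x)\big).$$

This bound decreases with $\tau$, while the bound $m_h\ge n\tau^de^{-(1-\tau^2)q}$ increases with $\tau$. We may therefore use the value at the capped bandwidth, $\tau^2=(c+o(1))\ell/L$. Substituting the definition of $T$ gives both claims. □

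We need two continuity properties.

**(P1)** For $|x|,|y|\le3\sqrt L$, the quantities $\log W$, $q$, $\xi$ and the coefficients of $H_\alpha$ have first derivatives in $(x,h^{-2})$ bounded by $L^C$. Also $|\xi|\le L^C$. This follows from (3) and the identities $\tau^{-2}=1+h^{-2}$ and $\Gamma=I-(I+h^{-2}\Sigma)^{-1}$. Hence, for large $C_0$, moving $(x,h^{-2})$ by $L^{-C_0}$ changes $\rho^{|\alpha|}\partial^\alpha W$, $|\alpha|\le3$, by at most $L^{C-C_0}W$. Here $C$ does not depend on $C_0$.

**(P2)** Let $c\le d+2$, $x\in E$ and $W(x,y)\ge L^{-3}$. Then $|x-y|\le h\sqrt{6\ell}$, since $m_h(x)\ge1$. Hence moving $x$ by $O(L^{-1/2})$ and $h^2$ by $O(1/L)$ changes $\log W$ and $q$ by $O(1)$.

**Lemma A.2** *W.h.p., for all $h$, all $x\in E_h$ and all $i$,*

$$|F|_x\le L^{o(1)}\Big(L^{-\gamma}+\max_jW(x,Y_j)\Big),$$

$$|F-W(\cdot,Y_i)|_x\le L^{o(1)}\Big(L^{-\gamma}+\max_{j\ne i}W(x,Y_j)\Big).$$

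*Proof* Fix $(x,h)$, $|\alpha|\le3$ and $t\in[L^{-\gamma},8]$. Put $X=WH_\alpha(\xi)$ and $v=n\mathbb EW^2\le L^{o(1)}t^2$. The value $n\mathbb EX$ is one if $\alpha=0$ and zero otherwise.

The normal tail gives $n\mathbb E[|X|;|\xi|>\ell]\le e^{-\ell^2/3}$. Thus the terms with $|\xi|>\ell$ have total absolute value at most $t$, except with probability $e^{-\ell^2/4}$. Also

$$n\mathbb E[|X|;\,W>t,\,|\xi|\le\ell]\le C\ell^3v/t.$$

The terms $X\mathbf 1\{W\le t,|\xi|\le\ell\}$ are bounded by $C\ell^3t$, and their total variance is at most $C\ell^6v$. Bernstein's inequality now gives, except with probability $2e^{-\ell^2/4}$,

$$\Big|\sum_jX(Y_j)\mathbf 1\{W(x,Y_j)\le t\}-n\mathbb EX\Big|\le L^{o(1)}t,\tag{8}$$

with every summand bounded by $C\ell^3t$.

Take an $L^{-C_0}$-net of the set of pairs $(x,h^{-2})$ with $x\in E_h$. It has $e^{O(\ell)}$ points. Hence w.h.p. these bounds hold on the whole net, for all powers of two $t$ in the stated range.

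Given $(x,h)$ and $i$, let $t$ be the least power of two that is at least $2(L^{-\gamma}+\max_{j\ne i}W(x,Y_j))$. By (4) and (P1), at the nearest net point the sum in (8) contains every $j\ne i$. Removing the term $i$, if present, costs at most $C\ell^3t$. The case $\alpha=0$ shows that the remaining weights have sum at most $L^{o(1)}$. For large $C_0$, (P1) therefore transfers the estimate to $(x,h)$. The first inequality follows in the same way, with no term removed. □

We henceforth assume (4) and the conclusion of Lemma A.2. Since $W\le1/m_h$,

$$\sup_{x\in E}|F|_x\le L^{o(1)}(L^{-\gamma}+L^{d-1-c}).\tag{9}$$

The right side is always $o(1)$. It is $o(1/L)$ when $c\ge d+\varepsilon$, because then $\gamma\ge1+3\varepsilon/4$.

**Lemma A.3** *We have $U_h\subset\{q\le T-2\}$. If $c<d+7$, then also $U_h\supset\{q\le T-4\sqrt\ell\}$.*

*Proof* The last term of (5) has oscillation $O(1)$ on $E$. For $c<d+7$ this follows directly from (9). Otherwise its gradient is at most $C|F|_x/\tau=o(L^{-1/2})$, and $E$ has diameter $O(\sqrt L)$.

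By (4) and (5), points of $E$ with $q>T-2$ are therefore not in $U_h$. Projecting a point outside the convex set $E$ onto $E$ decreases its distance to every observation, and hence increases $S_h$. So points outside $E$ are not in $U_h$ either. For the second inclusion, compare with an observation in $A$, at which $q\ge T-3\sqrt\ell-o(1)$. □

Next we express the ridge as the zero set of a map into $\mathbb R^k$. A projected equation of this kind, solved by contraction, is also used by Qiao and Yao (2026).

**Lemma A.4** *Consider the points $x\in E$ at which $L|F|_x$ is below a sufficiently small constant. At these points $0>\mu_1>\dots>\mu_{r+1}$, and $\mathcal R_h^r$ is the zero set of a smooth map*

$$\Psi(x)=D_\perp x_\perp+\chi(x),\qquad|\chi|\le CL^{3/2}|F|_x,\qquad\|\nabla\chi\|\le CL^2|F|_x,\tag{10}$$

*where $D_\perp=\operatorname{diag}(a_{r+1},\dots,a_d)$. If $c<d+7$, then for $j>r$,*

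$$\Psi_j(x)=a_jx_j-\sum_{i\le r}\frac{a_ix_i}{a_j-a_i}\,\partial_i\partial_jF(x)+O\big(L^{1/2}|F|_x+L^{5/2}|F|_x^2\big).\tag{11}$$

*Proof* Let $g=-(1+h^2)\nabla f_h$. By (5),

$$|g-Dx|\le C|F|_x/\tau,\qquad\|\nabla g-D\|\le C|F|_x/h^2,\qquad\|\nabla^2g\|\le C|F|_x/(h^2\rho).$$

We have $D\succeq I$, and the gaps between $a_1,\dots,a_{r+1}$ are at least $1/(C(1+h^2))$. The perturbation of $D$ relative to these gaps is at most $C|F|_x/\tau^2\le CL|F|_x$. Weyl's inequality gives the eigenvalue claim.

Let $P(x)$ be the spectral projector for the $k$ largest eigenvalues of $\nabla g$, and let $P_0$ be the projector onto the last $k$ coordinates. Perturbation of a separated group of eigenvalues gives

$$\|P-P_0\|\le CL|F|_x,\qquad\|\nabla P\|\le CL^{3/2}|F|_x.$$

Thus $P_0$ is injective on the range of $P$, and the ridge equation $Pg=0$ is equivalent to $\Psi:=P_0Pg=0$. Since $|g|\le C\sqrt L$, the bounds (10) follow.

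For $c<d+7$ the gaps are bounded below. For $j>r$, the first-order expansion of the projector shows that $(P-P_0)_{ji}$ equals $(\nabla g)_{ji}/(a_j-a_i)$ if $i\le r$, and zero if $i>r$, up to $O(L^2|F|_x^2)$. For $i\ne j$ we have

$$(\nabla g)_{ji}=-\partial_i\partial_jF+O(|F|_x+L|F|_x^2).$$

Substitution gives (11). □

*Proof (Theorem 3.2a, positive half)* Let $c\ge d+\varepsilon$. By (9) and Lemma A.4, the eigenvalue conditions hold on all of $E$. In particular, $f_h$ is strictly concave there. Since $U_h\subset E$, the set $U_h$ is convex. □

### A.2 Connectedness above the threshold

**Lemma A.5** *For $0<c\le d+1$, let*

$$\Theta(c)=\inf_{s\ge k}\big[(d+1-c)s+c/s-k\big].$$

*Then $d<c_{\rm P}<d+1$, and $\Theta$ is positive for $c<c_{\rm P}$ and negative for $c>c_{\rm P}$.*

*Proof* The function $\Theta$ is concave and nonincreasing, with $\Theta(d)>0$ and $\Theta(d+1)=-k$. For $c<d+1$ the minimizer is

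$$s=\max\big(k,\sqrt{c/(d+1-c)}\big).$$

If $k^2\ge2d+1$, the minimizer at $c=c_{\rm P}$ is $k$, and $\Theta=(d-c)k+c/k=0$. If $k^2\le2d+1$, then $4c_{\rm P}(d+1-c_{\rm P})=k^2$ and $2c_{\rm P}\ge k^2$. The minimizer is then $2c_{\rm P}/k$, and again $\Theta(c_{\rm P})=0$. The claims follow from concavity and monotonicity. □

**Lemma A.6** *There is $\delta>0$ such that w.h.p., for all $c\ge c_*+\varepsilon$ and $x\in E$,*

$$\max_iW(x,Y_i)\le L^{-2-\delta}\big(1+\sqrt L\,|x_\perp|\big).$$

*Proof* Take $\delta<1$. For $c\ge d+2$, the claim follows from $W\le1/m_h$. For smaller $c$, property (P2) reduces the claim, up to a constant factor, to $O(\ell)$ values of $h$ and to points $x\in L^{-1/2}\mathbb Z^d$ with $q(x)\le T+C$.

Fix $s>k$. For these lattice points we claim that

$$\sum_x\big(1+\sqrt L|x_\perp|\big)^{-s}e^{-(s-1)(T-q(x))/2}\le CL^{r-1}.\tag{12}$$

Points with $q\le T/2$ contribute $o(1)$. Divide the others into shells on which $q$ varies by one. In such a shell, a slice with fixed $x_\perp$ and $q(0,x_\perp)\le T/4$ contains at most $CL^{r-1}$ points. The sum over these slices is at most $CL^{r-1}$, because $\sum_{j\in\mathbb Z^k}(1+|j|)^{-s}<\infty$. The rest of the shell has at most $CL^{d-1}$ points, and for each of them the first factor is at most $CL^{-s}$. Summing the exponential factor over the shells proves (12).

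By Markov's inequality, Lemma A.1 and (12), the probability of a violation at a given $h$ is at most $L$ raised to the power

$$s(2+\delta)+(s-1)(d-1-c-c/s)+r-1+o(1)=(d+1-c)s+c/s-k+s\delta+o(1).$$

This expression decreases with $c$. By Lemma A.5 and continuity in $s$, we can choose $s>k$ and $\delta>0$ so that it is negative and bounded away from zero for all $c\ge c_{\rm P}+\varepsilon$. A union bound over the $O(\ell)$ bandwidths completes the proof. □

*Proof (Theorem 3.2b)* Here $\gamma\ge2+3\varepsilon/4$. After decreasing $\delta$, Lemmata A.2 and A.6 give

$$|F|_x\le L^{-2-\delta}(1+\sqrt L|x_\perp|)\quad\text{on }E.$$

Lemma A.4 applies on all of $E$, with $|\chi|\le CL^{-\delta}(L^{-1/2}+|x_\perp|)$. Thus every ridge point in $E$ has $|x_\perp|=o(L^{-1/2})$.

Let $V=\{w\in\mathbb R^r:q(w,0)\le T-1\}$. The set $V\times\{|x_\perp|\le L^{-1/2}\}$ lies in $E$, and $\|\nabla\chi\|=o(1)$ on it. For each $w\in V$, the map $x_\perp\mapsto-D_\perp^{-1}\chi(w,x_\perp)$ is a contraction of this disk into itself. By the implicit function theorem, its fixed point $\varphi(w)$ is smooth in $w$, with $\|\nabla\varphi\|=o(1)$.

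By Lemma A.3, $\mathcal R_h^r\cap U_h$ is the graph of $\varphi$ over a superlevel set of $\tilde f(w)=f_h(w,\varphi(w))$. This superlevel set is compact and lies in the interior of $V$.

At a critical point of $\tilde f$, the gradient of $f_h$ lies in $\ker P$ and is orthogonal to the tangent space of the graph. Both spaces are within $o(1)$ of $\mathbb R^r\times\{0\}$, so the gradient vanishes. Since $\nabla^2f_h$ is negative definite on $E$, the only critical point of $\tilde f$ is the nondegenerate maximum corresponding to the mode of $f_h$.

The observations are almost surely distinct, so the level defining $U_h$ is below this maximum. By the Morse lemma and the gradient flow (Milnor 1963, Lemma 2.2 and Theorem 3.1), the superlevel set is diffeomorphic to a closed ball. □

### A.3 Spurious components below the threshold

Call a ball *isolating* if it meets $\mathcal R_h^r\cap U_h$ but its boundary does not. Disjoint isolating balls contain different components. We construct many such balls from independent local events, in the spirit of the barrier method of Nazarov and Sodin (2009).

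By compactness, it suffices to prove part (c) on a small relative neighbourhood $I$ of each point of $[d-\frac1{10},c_*-\varepsilon]$. In the corresponding range of $h^{-2}$, take a grid of mesh $L^{-C_0}$ with $C_0$ large. For each grid value $h$ we will choose *sites* $x^0$, at mutual distances at least $10\ell h$, with $|x^0|=(1+o(1))\sqrt{2L}$. Each site has an event, called *success*, that depends only on the observations in $B(x^0,2\ell h)$.

The restriction of the sample to $\{|y|\ge\sqrt L\}$ is within total variation distance $o(1)$ of a Poisson process with intensity $np$. Indeed, the distance between the laws $\mathrm{Bin}(n,\theta)$ and $\mathrm{Poisson}(n\theta)$ is at most $\theta$ (Barbour and Hall 1984).

For the Poisson process, successes at the sites of a given $h$ are independent. If their expected number is at least $L^{2\delta-o(1)}$, Chernoff's bound gives at least $L^\delta$ successes, except with probability $e^{-L^\delta}$. The grid has $L^{O(1)}$ values. Hence w.h.p. the original sample has at least $L^\delta$ successes for every grid value.

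It remains to choose the sites and events so that the expected number is this large, and so that each success gives an isolating ball for every bandwidth $h'$ within one grid step of $h$.

**Lemma A.7** *Part (c) holds near every point $c\in[d-\frac1{10},c_{\rm G})$.*

*Proof* Since $\gamma<2$, we can choose $\beta$, $\delta>0$ and $I$ such that

$$\max(1,\gamma)+\delta<\beta<2-3\delta\quad\text{on }I.$$

Put $b=2\beta-c/2$, so that $b>c+1-d+2\delta>0$. The sites are

$$x^0=(x_1^0,0,\dots,0,x_d^0),\qquad x_d^0\in10\ell h\mathbb Z\cap[0,L^{-1/2+2\delta}],$$

where $x_1^0>0$ is determined by $m_h(x^0)=L^b$. There are $L^{2\delta+o(1)}$ sites. By (3) and Lemma A.3, we have $x_1^0=(1+o(1))\sqrt{2L}$ and $B(x^0,2h)\subset U_{h'}$. On this ball, (7) gives

$$n\mathbb EW^s=L^{-(s-1)(b+c/s)+o(1)}.\tag{13}$$

In particular, $v:=n\mathbb EW(x^0,Y)^2=L^{-2\beta+o(1)}$.

*The local field.* Put

$$\Gamma'=\Sigma(\Sigma+h^2I/2)^{-1},\qquad\omega=(y-\Gamma'x^0)/h,\qquad\zeta=(\Gamma'-\Gamma)x^0/h.$$

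Then $\zeta_1=(1+o(1))\sqrt{c\ell/2}$, the other coordinates of $\zeta$ are $o(1)$, and

$$W(x^0+hz,y)=e^{z\cdot\zeta}\,W(x^0,y)\,e^{z\cdot\omega-z^T\Gamma z/2}.$$

With $\Pi$ denoting the counting measure of the points, define for $|z|\le2$

$$G(z)=v^{-1/2}\int_{B(x^0,\ell h)}W(x^0,y)\,e^{z\cdot\omega-z^T\Gamma z/2}\,\big(\Pi(dy)-np(y)dy\big).$$

A point outside $B(x^0,\ell h)$ has $|\xi|>\ell/2$ at $x^0$. The contribution of such points to the $C^3$ norm of $F(x^0+hz)$ therefore has expectation at most

$$C\,\mathbb E\big[(1+|\xi|)^3e^{3|\xi|};\,|\xi|>\ell/2\big]\le e^{-\ell^2/10},$$

where $\xi$ has the normal law described before (6). By Markov's inequality, w.h.p. at all sites and grid values,

$$F(x^0+hz)=\sqrt v\,e^{z\cdot\zeta}G(z)+O(L^{-10})\quad\text{in }C^3(B(0,2)).\tag{14}$$

By (P1) and (9), this remains true when $F$ is computed with bandwidth $h'$.

*The Gaussian limit.* Now let $\Pi$ be the Poisson process, and take any sequence of grid values and sites. Under the density $nW(x^0,y)^2p(y)/v$, the vector $\omega$ has law $\mathcal N_d(0,\Gamma'/2)$. Hence the covariance of $G$ tends to $e^{-|z-z'|^2/4}$, and every fixed derivative of $G$ has bounded variance. By Sobolev embedding, $G$ is tight in $C^3(B(0,2))$.

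By (13), the Lyapunov integral of order $s$ for $G(z)$ is at most $L$ raised to the power

$$s\beta-(s-1)(b+c/s)+o(1)=-\frac{(s-2)b}2+\frac{c(s-2)^2}{4s}+o(1).$$

This is negative for $s$ slightly greater than two. Thus $G$ converges in distribution in $C^3(B(0,2))$ to

$$e^{-|z|^2/4}\sum_\alpha\frac{g_\alpha z^\alpha}{\sqrt{2^{|\alpha|}\alpha!}},$$

where the $g_\alpha$ are independent standard normal variables. The series converges in $C^3$, and polynomials are dense in this space. Hence the limit has full support.

Let

$$\Phi(z)=z_d\Big(|z_\parallel|^2+\frac{z_d^2}3-1\Big)+\frac12\sum_{r<j<d}z_j^2,$$

and define success by $\|G-\Phi\|_{C^3}<\eta$, for a small fixed $\eta>0$. By the portmanteau theorem, its probability is bounded below uniformly over the sites. The expected number of successes is therefore $L^{2\delta+o(1)}$.

*The isolating ball.* At a successful site, (14) gives $|F|_x\le L^{-\beta+o(1)}$ on $B(x^0,2h)$, so Lemma A.4 applies. For $j>r$,

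$$\partial_1\partial_jF(x^0+hz)=h^{-2}\sqrt v\,e^{z\cdot\zeta}\zeta_1\big(\partial_jG(z)+o(1)\big).$$

The term $i=1$ in (11) is thus $-\kappa_j(z)(\partial_jG+o(1))$, where $\kappa_j$ is positive, continuous and of size $L^{3/2-\beta+o(1)}$. All other terms are $o(\kappa_j)$. This follows from $|x_i|\le2L^{-1/2+2\delta}$ for $i\ge2$ and from $1+\delta<\beta<2-3\delta$.

Hence the ridge in this ball is the zero set of a continuous map that is uniformly within $C\eta+o(1)$ of

$$\nabla_\perp\Phi=(z_{r+1},\dots,z_{d-1},\,|z_\parallel|^2+z_d^2-1).$$

This vector does not vanish on $|z|=2$. On the $k$-dimensional disk $\{z_\parallel=0,\ |z_\perp-e_d|\le1/2\}$, where $e_d$ is the last coordinate vector, it satisfies

$$(z_\perp-e_d)\cdot\nabla_\perp\Phi\ge|z_\perp-e_d|^2.$$

For small $\eta$, the perturbed map has no zero on $|z|=2$, and it has a zero in the disk by Brouwer's theorem. Thus $B(x^0,2h)$ is isolating. □

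**Lemma A.8** *Part (c) holds near every point $c\in[d-\frac1{10},c_{\rm P})$ with $c\ge c_{\rm G}$.*

*Proof* For $u\ge0$, put

$$\beta=c+1-d+u^2,\qquad N=1-d+2u\sqrt c,$$

$$Q=N+r-1+k(2-\beta)=2u\sqrt c-k(c-d+u^2).$$

We first choose $u>0$ such that

$$1<\beta<2,\qquad N<0,\qquad Q>0.\tag{15}$$

Let $u_0=(d-1)/(2\sqrt c)$ be the zero of $N$. If $c\le d$, then $u_0^2\ge1/8>d-c$, and any $u$ slightly greater than $\sqrt{d-c}$ satisfies (15).

If $c>d$, let $u_1=\min(\sqrt c/k,\sqrt{d+1-c})$. Then $\beta(u_1)\le2$, and substitution gives $Q(u_1)=\Theta(c)>0$. If $u_0<u_1$, we also have $Q(u_0)=r-1+k(2-\beta(u_0))>0$. Hence any $u$ slightly smaller than $\min(u_0,u_1)$ satisfies (15).

In both cases $s:=\sqrt c/u>1$. At the given $c$ we have $\gamma\ge2$. Keeping $u$ fixed, we can therefore choose $\delta>0$ and $I$ such that, on $I$, we have $s>1+\delta$ and

$$1+\delta<\beta<\min(2,\gamma)-\delta,\qquad N+s\delta<-\delta,\qquad Q-k\delta/2>2\delta .$$

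*The sites.* Put $R=L^{3/2-\beta-\delta/2}$. Choose $x_2^0,\dots,x_d^0\in10\ell h\mathbb Z$ with

$$x_i^0\in[0,\sqrt L/\ell]\quad(2\le i\le r),\qquad x_j^0\in[R,2R]\quad(j>r).$$

Determine $x_1^0>0$ by $q(x^0)=T-\ell^{2/3}$. Then $x_1^0=(1+o(1))\sqrt{2L}$, and there are $L^{r-1+k(2-\beta-\delta/2)+o(1)}$ sites.

*The local event.* Let $B=B(x^0,\ell h)$, and define

$$\mathcal H=\{y:W(x,y)>L^{-\beta-\delta}\text{ for some }x\in B\cap E\},\qquad\Omega=B\big(x^0-u\sqrt{2\ell}\,h\,e_1,\ h\big).$$

By (P2), $\mathcal H\subset B(x^0,2\ell h)$. Cover $B\cap E$ by $L^{o(1)}$ cubes of side $L^{-1/2}$. Property (P2), Markov's inequality and Lemma A.1 give

$$n\mathbb P(Y\in\mathcal H)\le L^{s(\beta+\delta)+(s-1)(d-1-c-c/s)+o(1)}=L^{N+s\delta+o(1)}\to0.$$

For $y\in\Omega$ and $x\in B(x^0,3h)$, Eq. (3) gives

$$W(x,y)=L^{-u^2-(c+1-d)+o(1)}=L^{-\beta+o(1)}.\tag{16}$$

In particular, $\Omega\subset\mathcal H$. On $\Omega$ we have $q_0=T-2u\sqrt c\,\ell+o(\ell)$, so $n\mathbb P(Y\in\Omega)=L^{N+o(1)}$.

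Define success to mean that $\mathcal H$ contains exactly one observation $y$, and that $y\in\Omega$. Its Poisson probability is $L^{N+o(1)}$. The expected number of successes is $L^{Q-k\delta/2+o(1)}\ge L^{2\delta-o(1)}$.

*The isolating ball.* Consider a successful site and bandwidth $h'$. By (P1), passing from $h$ to $h'$ changes the weights by factors $1+o(1)$ and changes $q$ by $o(1)$. In particular, $U_{h'}\subset E_h$ by Lemma A.3.

If $x\in\partial B\cap U_{h'}$, then $|x-y|\ge\ell h/2$, so $W(x,y)\le e^{-\ell^2/9}$. All other weights are at most $2L^{-\beta-\delta}$. Lemma A.2 and (10) give

$$|\chi(x)|\le L^{3/2-\beta-\delta+o(1)}<R/2\le|D_\perp x_\perp|.$$

Hence $x$ is not a ridge point.

Now consider the $k$-dimensional ellipsoid

$$\mathcal D=\{x:x_\parallel=x^0_\parallel,\ |\xi_\perp(x,y)|\le1\}.$$

Since $h^2R=o(h)$, it lies in $B(x^0,3h)$, and hence in $U_{h'}$ by Lemma A.3. On $\mathcal D$,

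$$\xi_1=(\sqrt c-u+o(1))\sqrt{2\ell},\qquad\xi_i=O(1)\quad(i\ge2).$$

Lemma A.2, (6) and (16) give

$$|F-W(\cdot,y)|_x\le L^{-\beta-\delta+o(1)},\qquad|F|_x\le L^{-\beta+o(1)}.$$

Substituting (6) into (11), we obtain for $j>r$

$$\Psi_j=-\kappa_j\xi_j+O\big(L^{3/2-\beta-\delta/2+o(1)}\big),\qquad\kappa_j=\frac W{\rho^2}\sum_{i\le r}\frac{a_ix_i\xi_i}{a_j-a_i}.$$

The term $i=1$ dominates this sum, so $\kappa_j$ is positive and of size $L^{3/2-\beta+o(1)}$. Thus $(-\Psi_j/\kappa_j)_{j>r}=\xi_\perp+o(1)$ on $\mathcal D$. By Brouwer's theorem, $\Psi$ has a zero in $\mathcal D$, and this zero is a ridge point by Lemma A.4. Hence $B$ is isolating. □

*Proof (Theorem 3.2c)* Every point of $[d-\frac1{10},c_*-\varepsilon]$ is covered by Lemma A.7 or Lemma A.8. Take a finite subcover and the smallest of the corresponding exponents $\delta$. □
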